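# A STRETCHED-EXPONENTIAL ADVANTAGE OF THE EQUI-ENERGY SAMPLER OVER ENERGY-DRIVEN SAMPLERS WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

The equi-energy sampler stores the configurations it visits and later returns to them. We prove that this memory can turn a superpolynomial running time into a polynomial one. We construct a system of $N$ spins, with a specified starting configuration, whose Boltzmann distribution is sampled in polynomial time by the serial equi-energy sampler. From the same start, parallel tempering, simulated tempering, multicanonical sampling and the Wang–Landau algorithm need $\exp(c\sqrt N)$ steps to find one typical configuration, for every choice of ladder, weights and number of replicas. The bound covers all samplers that flip uniformly chosen spins, in any number, base their decisions on observed energies, and hold one configuration per replica. More generally, for each $m$ there is a system on which $m$ configurations per replica require $\exp(cN^{1/(m+1)})$ steps, while $m+1$ find a typical configuration in $O(N^3)$ steps. The equi-energy sampler is polynomial on all of these systems, with an exponent independent of $m$.

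**1. Introduction.** Most general-purpose Monte Carlo methods know a system only through its energy. To sample the Boltzmann distribution

$$(1)\qquad \pi(x)\propto \exp(-h(x)),$$

they perturb a configuration at random, evaluate $h$, and decide whether to keep the result. Parallel tempering [10] and simulated tempering [14] make this decision at a range of temperatures. Multicanonical sampling [5] and the Wang–Landau algorithm [20] make it with weights learned from the energies seen so far. In all four, a configuration is gone once the walker has left it.

The equi-energy (EE) sampler of Kou, Zhou and Wong [11] is different. It files past configurations by energy, and it lets a chain jump to a stored configuration whose energy is close to the current one. Its authors suggested that this memory is an advantage over multicanonical sampling. They left open a conclusive comparison with that method and with parallel tempering, and they returned to the question of speed in their rejoinder [12].

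Later theory has given the suggestion little support. Convergence was established by Atchadé and Liu [3] and, for a general class of interacting samplers, by Fort, Moulines and Priouret [9]. Atchadé [2] showed that the asymptotic variance of a simplified EE sampler is never below that of its limiting kernel. Schmidler and Woodard [17] derived conductance bounds that limit what such adaptation can achieve, and Ebbers and Löwe [8] proved slow convergence on a mean-field Potts model. The closest positive result is due to Pillai and Smith [16]. For a multimodal target on the circle they proved that the EE sampler decorrelates faster than parallel tempering, but only after a burn-in comparable to the mixing time of the latter. We know of no earlier superpolynomial advantage over all tunings of tempering and multicanonical sampling.

This article proves such an advantage for explicitly constructed spin systems and a common starting configuration. The competitors may use any rule based on past energies, any number of replicas and any step sizes, provided that the flipped spins are chosen uniformly. They may even copy configurations, as long as each replica holds at most $m$ of them.

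The benefit of copying is familiar from the "go with the winners" algorithms of Aldous and Vazirani [1], which can search a tree exponentially faster than independent descents. Their particles, however, cannot move back up. A walker that can backtrack explores any tree of polynomial size in polynomial time (compare Sinclair and Jerrum [18]), and on a spin system every move can be reversed. Our main task is therefore to make backtracking fail although no move is forbidden. The proposals we allow are the unary unbiased operators of Lehre and Witt [13]. Large gains from a larger population are known for a particular evolutionary algorithm (Storch [19]), and exponential lower bounds are known for elitist algorithms (Doerr and Lengler [7]). Those results concern algorithms that discard their worst states, and so they do not apply to tempering. Counting stored states as pebbles is an idea from space complexity; see Cook and Rackoff [6].

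Section 2 defines the samplers and states the comparison. Section 3 constructs the landscapes. Section 4 analyzes the EE sampler, and Section 5 proves the lower bound. Section 6 discusses the scope of the result.

**2. Samplers and their memory.** The state space is $\{0,1\}^N$. We write $|x|$ for the number of ones in $x$ and $\bar x$ for its complement. A starting configuration $x_0$ is given.

2.1. *Energy-driven samplers.* A *sampler of memory $m$* maintains any number of replicas, each with $m$ slots for configurations. One step consists of the following.

1. The sampler selects a step size $\rho\in\{0,\dots,N\}$ and a *source*. The source is either the content of an occupied slot or $x_0$. In the latter case a new replica with empty slots is opened.
2. A *proposal* $y$ is formed by flipping a uniformly random set of $\rho$ spins of the source. The sampler is told $h(y)$.
3. The sampler discards $y$ or writes it into a slot of the same replica, replacing any previous content.

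The choices may be randomized. They may depend in any way on the function $h$ and on all earlier choices and energies, in every replica. Thus the sampler can remember unlimited numerical information. It cannot inspect or select individual spins, since it could then record whole configurations as numbers. Taking $\rho=0$ makes a copy, and taking $\rho$ to be $\operatorname{Binomial}(N,1/2)$ gives a uniform restart.

With such proposals, the Metropolis algorithm, annealing, simulated tempering, multicanonical sampling and the Wang–Landau algorithm have memory one. So do parallel tempering and its variant with equi-energy swaps [4], because exchanging two configurations amounts to exchanging their temperatures. Tempered transitions [15] have memory two.

2.2. *The EE sampler.* We use the serial implementation, which is described in [12] and was used for the multimodal example of [11]. We number the chains in their order of execution. Given energies $H_0>\cdots>H_K=\min h$ and temperatures $T_0>\cdots>T_K=1$, chain $t$ has target

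$$\pi_t(x)\propto\exp\{-(h(x)\vee H_t)/T_t\},$$

so that $\pi_K=\pi$. The energy rings are the sets $\{H_j\le h<H_{j-1}\}$, where $H_{-1}=\infty$.

Chain $0$ is a Metropolis chain started at $x_0$. Each later chain starts where its predecessor stopped. With probability $1-p$ it makes a local Metropolis move. With probability $p$ it draws $y$ uniformly from the states that its predecessor stored in the ring of the current state $x$, and jumps there with probability

$$\min\left(1,\frac{\pi_t(y)\pi_{t-1}(x)}{\pi_t(x)\pi_{t-1}(y)}\right).$$

If the predecessor stored nothing in that ring, a local move is made instead. Each chain runs for $2n$ steps and stores the states from which its last $n$ steps are made. This is a sampler in the sense of Section 2.1, of memory $O(n)$.

2.3. *The comparison.* A *ground state* is a minimizer of $h$.

THEOREM 1. *For every $m\ge1$ and every even $W\ge4$ there are an explicit energy $h$ on $N\le16(2W)^{m+1}$ spins and a configuration $x_0$ for which the ground states have $\pi$-probability at least $1-(2/e)^N$. If $W\ge20\log_2N$ and $N$ exceeds an absolute constant, then the following hold.*

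(i) *The EE sampler, tuned as in Section 4, takes $O(N^{35})$ steps, and the law of each state stored by its last chain is within $1/N$ of $\pi$ in total variation.*

(ii) *For every sampler of memory $m$, the probability that a ground state is proposed in the first $M$ steps is at most $M^2N^22^{-W/2}$.*

(iii) *Some sampler of memory $m+1$ finds a ground state in $O(N^3)$ expected steps.*

*The implied constants are absolute.*

The bound on $N$ gives $W\ge N^{1/(m+1)}/8$. For fixed $m$ and large $W$, a sampler of memory $m$ therefore needs $\exp(cN^{1/(m+1)})$ steps to succeed with probability $1/2$. For tempering and multicanonical methods this is $\exp(c\sqrt N)$. The lower bound remains superpolynomial as long as $m+1\le(1-\eta)\log N/\log\log N$ for a fixed $\eta>0$.

REMARK 2. With $p=0$ the scheme in (i) never consults its rings, and it becomes a sampler of memory one. By (ii) it then fails. The gain is thus due to the equi-energy jump.

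**3. A landscape that erases the way back.** In our landscape the energy is lowered by deleting letters from a word. To undo a deletion one must write a letter, and all letters have the same energy. A walker can return past a fork only if it rewrites the original word, about which the energies along the way tell it nothing.

3.1. *The spin system of a tree.* Let $\Gamma$ be a finite rooted tree in which each vertex has at most two children. Give each vertex a *register* of $2W$ cells, with eight spins in each cell. Thus $N=16W|\Gamma|$.

A cell holds the *letter* $e_a$ if its $a$th spin is one and the others are zero. It is *empty* if all its spins are zero. A register holds a *word of length $d$* if its first $d$ cells hold letters and its other cells are empty. The register is *empty* if $d=0$ and *full* if $d=2W$. Cells $1,\dots,W$ are called *locked*, and the others are called *open*. A register is *clean* if it is full and all its locked cells hold $e_1$.

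For $v\in\Gamma$, let $C_v$ be the set of configurations in which

- the registers of the strict ancestors of $v$ are empty;
- the register of $v$ holds a word of any length; and
- all other registers are clean.

Put $C=\bigcup_vC_v$ and

$$(2)\qquad h(x)=\begin{cases}N|x|,&x\in C,\\ N(N+1),&x\notin C.\end{cases}$$

In the starting configuration $x_0$ every cell holds $e_1$.

The *level* of $x\in C$ is $|x_0|-|x|$. Let $K$ be the largest level. The ground states form one cluster for each deepest vertex $v$. In that cluster the registers from the root to $v$ are empty and the others are clean. The clusters have equal sizes, and different clusters are at Hamming distance at least $2W$. Every other configuration has energy at least $N+\min h$, so together these configurations have $\pi$-probability at most $2^Ne^{-N}$.

3.2. *Nested trials.* We define *courses* recursively. A course of order $0$ is a single vertex, which is both its *entrance* and its *exit*. A course of order $k\ge1$ consists of an entrance vertex, $W$ *trials* in series, and an exit vertex.

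Each trial consists of two disjoint courses of order $k-1$, called its *true lane* and its *false lane*. In the first trial, the entrances of the two lanes are the children of the entrance of the course. In each later trial they are the children of the exit of the preceding true lane. The exit of the course is the only child of the exit of the last true lane. The exit of a false lane is a leaf. Hence the two lanes of a trial are isomorphic, and they differ only in what follows their exits.

For Theorem 1, take $\Gamma$ to be a course of order $m$ with two leaves attached to its exit. The size $c_k$ of a course satisfies $c_0=1$ and $c_k=2+2Wc_{k-1}$. Therefore $|\Gamma|=c_m+2\le2(2W)^m$ and $N\le16(2W)^{m+1}$.

**4. The EE sampler on these landscapes.** We use one chain for each level, with

$$(3)\qquad H_t=N(|x_0|-t),\qquad 2\ge T_0>\cdots>T_K=1,\qquad p=N^{-8},\qquad n=N^{34}.$$

Chains $0,\dots,K-1$ propose single flips. The last chain flips one or two spins, with equal probability. This tuning depends on $\Gamma$ only through $N$ and $K$, and it works for every tree.

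THEOREM 3. *Let $\Gamma$ be any tree as in Section 3.1. Suppose that $W\ge20\log_2N$ and that $N$ exceeds an absolute constant. Let $X_1,\dots,X_n$ be the states stored by the last chain. Then the law of each $X_s$ is within $1/N$ of $\pi$ in total variation, and*

$$E\left|\frac1n\sum_{s=1}^ng(X_s)-E_\pi g\right|\le\frac1N\qquad\text{whenever }|g|\le1.$$

Since $K+1\le N$, the run has at most $2N^{35}$ steps. Hence Theorem 3 implies Theorem 1(i).

4.1. *Reduction to a walk on a tree.* In chain $t$, a local proposal from $x$ whose energy exceeds $h(x)\vee H_t$ is accepted with probability at most $e^{-N/2}$. We analyze the run in which all such proposals are rejected. It can be coupled with the true run so that they agree except with probability $2N^{35}e^{-N/2}$.

This run stays in $C$. Its jumps preserve the level and are always accepted. Once chain $t$ has visited level $j$, all later states of the run have level at least $\min(j,t)$.

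Call $x\in C$ *sound* if each of its full registers is clean. Let $\Gamma^*$ be the tree obtained by replacing each $v\in\Gamma$ with a path $(v,2W-1),\dots,(v,0)$ and adding a new root. It has at most $N$ vertices. Map a sound state to $(v,d)$ if $v$ is its deepest register that is not full and the word there has length $d$. Map it to the root if all registers are full. The level of the state is then the depth of its image.

The single flips that keep a sound state in $C$ are easily listed. If $d\ge1$, one may delete the last letter of $v$. If $d=0$, one may delete the last letter of a child of $v$. One may also append any of the eight letters to $v$. At level $0$ the only such flip deletes the last letter of the root register. As long as the states remain sound, a local move of chain $t<K$ therefore goes

$$(4)\qquad\begin{aligned}&\text{to each child in }\Gamma^*\text{ with probability }1/N,\\&\text{to the parent with probability }8/N,\text{ if the current level exceeds }t.\end{aligned}$$

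LEMMA 4. *With probability $1-O(N^{-5})$, every visited state is sound.*

PROOF. Define the *lead* of chain $t$ at level $j$ to be $\max(j-t,0)$. We first show that the chains $t<K$ visit only sound states until the lead reaches $W$.

An unsound state lies in some $C_v$, with register $v$ full and a wrong letter in a locked cell. Its level is $2Wa$, where $a$ is the number of strict ancestors of $v$. Single flips within $C$ can change a letter only by first emptying its cell, and jumps only recall earlier states. So that locked cell was empty in an earlier state, whose level was some $j>2Wa+W$. If the lead was then below $W$, the chain $t$ running at that time had $t>2Wa$. All later levels are at least $\min(j,t)>2Wa$, which is a contradiction.

By (4), the process $4^{\text{lead}}$ is a supermartingale while the lead lies strictly between $0$ and $W$. Indeed, jumps do not change the lead, and passing to the next chain can only lower it. Each excursion from $0$ thus reaches $W$ with probability at most $4^{1-W}\le4N^{-40}$. There are at most $2N^{35}$ excursions.

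Finally, the last chain never lowers its level. We show in Lemma 5, which uses only the chains $t<K$, that it starts at level $K-1$ or $K$ except with probability $O(N^{-5})$. All states of $C$ at those levels are sound. □

4.2. *The rings remain balanced.* For $t<K$, let $\nu_t(y)$ be the fraction of the states stored by chain $t$ that are mapped to $y\in\Gamma^*$. Let $D_j$ be the set of vertices at depth $j$, and let $S_u$ be the subtree rooted at $u$. The next lemma shows that no branch is lost before it ends.

LEMMA 5. *With probability $1-O(N^{-5})$, the following hold for all $t<K$. Chain $t$ is at level at least $t$ from the end of its burn-in onward. Moreover, for $j=t$ and $j=t+1$, the values of $\nu_t$ on $D_j$ are positive and agree up to a factor $1+O(N^{-2})$.*

PROOF. We work on the event that the chains $t<K$ visit only sound states. Over the last $n$ steps of each such chain, consider the following counts: the local moves across each edge of $\Gamma^*$ in each direction, the jumps starting in each $S_u$, and the jumps ending in each $S_u$. By Azuma's inequality, a count differs from the sum of its conditional probabilities by more than $N\sqrt n=np^2$ with probability at most $2e^{-N^2/2}$. There are $O(N^2)$ counts, so we may assume that no such deviation occurs.

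Let $R_t$ be the ratio of the largest to the smallest value of $\nu_t$ on $D_t$. Then $R_0=1$. We prove by induction that

$$(5)\qquad R_t\le R_{t-1}\{1+O(N^5p)\}.$$

This gives $R_t=1+O(N^{-2})\le2$ throughout.

*Step 1: balance across edges.* Suppose that chain $t$ has reached level $t$ or beyond by the end of its burn-in. Let $y'$ be the parent of $y$, at depth at least $t$. The numbers of local moves from $y'$ to $y$ and from $y$ to $y'$ differ by at most one plus the number of jumps. Each step is a local move with probability $1$ or $1-p$. Hence (4) gives

$$|\nu_t(y')-8\nu_t(y)|\le2Np+8p\le7Np.$$

Put $\delta=Np$. Iterating, if $u$ has depth at least $t$ and $y$ lies $i$ levels below $u$, then

$$(6)\qquad|\nu_t(y)-8^{-i}\nu_t(u)|\le\delta.$$

A vertex has at most $2^i$ descendants $i$ levels below it. Summing (6) gives $1\le\frac43\nu_t(D_t)+N\delta$, and so $\nu_t(D_t)\ge1/2$. If also $R_t\le2$, then

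$$(7)\qquad\nu_t\ge\frac1{4N}\ \text{ on }D_t,\qquad \nu_t\ge\alpha:=\frac1{40N}\ \text{ on }D_{t+1}.$$

In that case (6) also shows that the values of $\nu_t$ on $D_{t+1}$ agree up to a factor $R_t\{1+O(N\delta)\}$.

*Step 2: burn-in.* Assume the assertions for chain $t-1$. Chain $t$ starts at level at least $t-1$. Some vertex of $D_{t-1}$ has a child. By (7), a chain at level $t-1$ jumps to that vertex and then descends, within two steps, with probability at least $p/(8N^2)$. It therefore fails to reach level $t$ during the burn-in with probability at most $\exp\{-np/(16N^2)\}$, which is negligible.

*Step 3: balance of the jumps.* Write $\nu=\nu_t$ and $\nu'=\nu_{t-1}$. For $u\in D_t$ put $r_u=\nu(u)/\nu'(u)$, which is at most $1/\alpha$. Applying (6) to both chains gives

$$(8)\qquad|\nu(y)-r_u\nu'(y)|\le2\delta/\alpha,\qquad y\in S_u.$$

After the burn-in, local moves neither enter nor leave $S_u$. So the numbers of jumps starting and ending in $S_u$ differ by at most one. With sums taken over the $j\ge t$ for which $\nu'(D_j)>0$, this yields

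$$(9)\qquad\sum_j\nu(S_u\cap D_j)\le\sum_j\nu(D_j)\frac{\nu'(S_u\cap D_j)}{\nu'(D_j)}+3p.$$

Choose $u$ so that $r=r_u$ is maximal, and put $\bar r=\nu(D_t)/\nu'(D_t)$. By (8), the left side of (9) is at least $r\nu'(S_u)-2N\delta/\alpha$.

On the right side, the term $j=t$ equals $\bar r\nu'(u)$. For $j>t$, (8) gives $\nu(D_j)\le r\nu'(D_j)+2|D_j|\delta/\alpha$. The right side is thus at most

$$r\nu'(S_u)-(r-\bar r)\nu'(u)+2N\delta/\alpha+3p.$$

It follows that $r-\bar r\le5N\delta/\alpha^2$.

Now $\bar r$ is an average of the $r_{u'}$, $u'\in D_t$, with weights at least $\alpha$. Hence

$$r-r_{u'}\le5N\delta/\alpha^3=O(N^5p)\qquad\text{for all }u'\in D_t.$$

Also $r\ge\bar r\ge\nu(D_t)\ge1/2$. The ratios $r_{u'}$ therefore agree up to a factor $1+O(N^5p)$. Together with the last statement of Step 1, applied to chain $t-1$, this proves (5). □

4.3. *The target chain.*

PROOF OF THEOREM 3. Condition on the chains $t<K$, and suppose that the conclusions of Lemma 5 hold. The stored ground states are then distributed over the clusters uniformly, up to $O(N^{-2})$ in total variation.

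The last chain starts at level $K-1$ or $K$. From level $K-1$ it descends with probability at least $1/(4N)$ at each step. Except with exponentially small probability, it therefore reaches a ground state in the first half of its burn-in. From then on it jumps with probability $p$ at each step, to an independent draw from the stored ground states.

Between jumps, the only accepted proposals replace the letter in an open cell of a clean register. Each of the seven other letters is proposed with probability $1/\{N(N-1)\}$. Equivalently, each such cell is resampled uniformly with probability $8/\{N(N-1)\}$ at each local move. After $N^3$ local moves, all these cells have been resampled except with probability at most $Ne^{-8N}$, and the state is then uniform on its cluster.

Fix a stored time. Except with probability $pN^3+(1-p)^{n/2}$, the latest jump occurred after the chain reached level $K$ and at least $N^3$ steps ago. The conditional law of $X_s$ is thus within $O(N^{-2})$ of the uniform distribution on the ground states, and hence within $O(N^{-2})$ of $\pi$.

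Each jump is a regeneration, so the covariances of $g$ at lag $i$ are at most $2(1-p)^i$ in absolute value. The conditional variance of the sample mean is therefore $O(1/(np))$. Adding the probabilities of the excluded events proves both claims. □

**5. The lower bound.** Let $\Gamma$ be the tree of Section 3.2, and run a sampler of memory $m$ for $M$ steps. The sampler may leave $C$ and may take steps of any size, so we cannot follow it along $\Gamma^*$. We use the symmetries of $h$ instead.

Regard each proposal as a child of its source. The *family* $F_s$ consists of the proposal made at step $s$ and all its descendants. We need three properties of a configuration $x$.

- It has *lost* the vertex $v$ if at least $W/2$ locked cells of register $v$ differ from both $e_1$ and $\bar e_1$. In particular, $x$ has lost $v$ if that register is empty.
- A trial is *dirty* in $x$ if neither $x$ nor $\bar x$ has all the registers of that trial clean.
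- It *completes* a course if the registers on the path from the entrance to the exit are empty, and all other registers of the course are clean.

A configuration that completes a course also completes the true lane of each of its trials. Every ground state completes the outer course of order $m$.

5.1. *Erased words are not recovered.* We begin with two estimates for blind moves.

LEMMA 6. *Let $y$ be obtained from $x$ by flipping a random set whose law is invariant under all permutations of the spins.*

(i) *If $x$ has not lost $v$, then register $v$ is empty in $y$ with probability at most $2^{-W/2}$.*

(ii) *If at least $W/2$ trials of a course are dirty in $x$, then all the registers of these trials are clean in $y$ with probability at most $(N+1)2^{-W/2}$.*

PROOF. (i) At least $W/2$ cells of register $v$ equal $e_1$ or $\bar e_1$. Emptying such a cell requires one specific pattern of flips, and that pattern has eight images under permutations within the cell. The probability is thus at most $8^{-W/2}$.

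(ii) Condition on the size $\rho$ of the flipped set. Replacing $x$ by $\bar x$ if necessary, assume that $q=\rho/N\le1/2$. A $\operatorname{Binomial}(N,q)$ variable equals its mode $\rho$ with probability at least $1/(N+1)$. At the cost of a factor $N+1$ we may therefore flip the spins independently with probability $q$.

Each dirty trial contains a locked cell different from $e_1$, or an open cell that is not a letter. To repair a locked cell, a specified spin must flip. To repair an open cell of even weight, an odd number of its spins must flip. To repair an open cell of odd weight at least three, at least two of three specified spins must flip. Each of these events has probability at most $1/2$, and different cells are independent. □

LEMMA 7. *Except with probability $M^2|\Gamma|(N+4)2^{-W/2}$, the following hold throughout the run.*

(a) *If the source of a proposal has not lost $v$, then register $v$ of the proposal is not empty.*

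(b) *If a proposal has lost $v$, then register $v$ is clean in none of its descendants.*

(c) *Let $v$ be the entrance of a course of positive order. If the source of step $s$ has not lost $v$, and at least $W/2$ trials of the course are dirty in that source, then register $v$ is empty in no member of $F_s$.*

PROOF. By Lemma 6(i), assertion (a) fails with probability at most $M|\Gamma|2^{-W/2}$.

For (b), fix $v$ and $s$. Condition on the run up to the proposal $y$ of step $s$, and suppose that $y$ has lost $v$. Define $h_v$ as in (2), with $C$ replaced by the union of the $C_u$ over $u$ in the subtree rooted at $v$. Then $h_v$ is invariant under permutations within the locked cells of $v$. Also $h_v(z)=h(z)$ unless those cells of $z$ show the pattern $(e_1,\dots,e_1)$.

Consider the modified run in which the sampler is told $h_v(z)$ for every descendant $z$ of $y$. It agrees with the true run until a descendant showing that pattern is proposed. Let $G$ be the group of permutations that act within the locked cells of $v$ and fix $y$. Applying $g\in G$ to the flipped sets of all descendants of $y$ replaces each descendant $z$ by $gz$. This changes no reported energy and preserves probabilities.

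In a cell different from $e_1$ and $\bar e_1$, the first spin has the same value as some other spin. The pattern $(e_1,\dots,e_1)$ therefore has at least $2^{W/2}$ images under $G$. At any given step of the modified run, a descendant of $y$ is equally likely to show each of them. A union bound over $v$, $s$ and the later step gives $M^2|\Gamma|2^{-W/2}$.

For (c), fix the course and the step $s$, and condition on the run up to the choice of its source $x$. In every configuration of $C$, either register $v$ is empty or all registers strictly below $v$ are clean. Until a member of $F_s$ has one of these two properties, the true run agrees with a modified run in which all members of $F_s$ are reported to have energy $N(N+1)$.

In the modified run, the sampler learns nothing about the flipped sets within $F_s$. Given its choices, each member differs from $x$ on a set whose law is invariant under permutations. By Lemma 6, the member has one of the two properties with probability at most $(N+2)2^{-W/2}$. There are at most $|\Gamma|$ courses, so a union bound gives $M^2|\Gamma|(N+2)2^{-W/2}$. □

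5.2. *A family that commits must guess.* Fix a step $s$ and a trial $\tau$. A member of $F_s$ is *marked* by a lane of $\tau$ if it, or one of its ancestors in $F_s$, has lost the entrance of that lane.

The family *commits* in $\tau$ at the first step after which it occupies at least one slot and all its members in slots are marked by a common lane of $\tau$. It *guesses* $\tau$ if it commits in $\tau$ and, at that step,

- no member proposed so far completes a lane of $\tau$; and
- the members in slots are not all marked by the false lane.

LEMMA 8. *Fix a course of positive order, and condition on the run up to the choice of the source $x$ of step $s$. Let $J$ be the set of trials of the course that are not dirty in $x$. Then $F_s$ guesses all the trials in $J$ with probability at most $2^{-|J|}$.*

PROOF. For $\tau\in J$ we construct an involution $g_\tau$ of the spins. It exchanges corresponding cells of the two lanes. On locked cells it preserves the order of the eight spins. On each pair of open cells it transposes two spin labels, if necessary, so as to match the letters held there by $x$, or by $\bar x$ if it is $\bar x$ that is clean on $\tau$. Then $g_\tau x=x$.

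Let $C'$ be the union of the $C_u$ over the vertices $u$ that are not strictly below the exit of the true lane of $\tau$. This set is invariant under $g_\tau$. Every point of $C\setminus C'$ completes the true lane, and $g_\tau$ interchanges completion of the two lanes. Consequently

$$(10)\qquad h(g_\tau y)=h(y)\qquad\text{if }y\text{ completes neither lane of }\tau.$$

List the trials of $J$ in the order in which $F_s$ commits in them, breaking ties by their position in the course. Let $A_i$ be the event that the list has at least $i$ entries and that the first $i$ are guessed. Let $A_0$ be the sure event.

Take a history in $A_i$, stopped at the step of the $i$th commitment, and let $\tau$ be the trial concerned. Apply $g_\tau$ to the flipped sets of all members of $F_s$. Since $g_\tau$ fixes $x$, each member $y$ becomes $g_\tau y$. By (10) no reported energy changes. The new history, with the same choices by the sampler, therefore has the same probability.

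The registers of the other trials are untouched. Thus the order of the commitments is unchanged, and the first $i-1$ trials are still guessed. In $\tau$, the members in slots were all marked by the true lane, and they are now all marked by the false lane. The new history lies in $A_{i-1}\setminus A_i$.

The map is injective, because $\tau$ can be read off from the new history. Hence $P(A_i)\le P(A_{i-1})-P(A_i)$, and the lemma follows. □

By a union bound over steps and courses, the following holds except with probability $M|\Gamma|2^{-W/2}$.

(d) *Whenever the set $J$ of Lemma 8 has more than $W/2$ elements, $F_s$ fails to guess some trial in $J$.*

5.3. *Counting slots.* The rest of the argument is deterministic. A family that is short of slots must put all of them into one lane in order to cross it, and so it must guess.

LEMMA 9. *Assume* (a)–(d). *Consider a course of order $k$ and a step $s$ whose source has not lost the entrance of the course. If a member $z$ of $F_s$ completes the course, then $F_s$ occupied at least $k+1$ slots simultaneously at some time before $z$ was proposed.*

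PROOF. We use induction on $k$. If $k=0$, then by (a) the member $z$ is not the proposal of step $s$. Its source was therefore a member of $F_s$ held in a slot.

Let $k\ge1$, and suppose that $F_s$ never occupied more than $k$ slots before $z$ was proposed. Let $x$ be the source of step $s$, and define $J$ as in Lemma 8. The entrance register is empty in $z$, so (c) gives $|J|>W/2$. We show that $F_s$ guesses every $\tau\in J$, contrary to (d).

Let $y$ be the first member of $F_s$ to complete a lane of $\tau$. It is proposed no later than $z$. Let $v$ be the entrance of that lane. Then $y$ has lost $v$, whereas $x$ has not, because $\tau$ is not dirty in $x$. On the line of descent from $x$ to $y$ there is thus a step $s'$ whose source has not lost $v$ and whose proposal has. We have $y\in F_{s'}\subset F_s$, and every member of $F_{s'}$ is marked by this lane.

By the induction hypothesis, $F_{s'}$ occupied $k$ slots at some time before $y$ was proposed. At that time these were all the slots occupied by $F_s$. Hence $F_s$ commits in $\tau$ before any of its members completes a lane of $\tau$.

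The member $z$ descends from one of the members held in slots at the commitment. Since $z$ completes the course, the entrance register of the false lane of $\tau$ is clean in $z$. By (b), that ancestor of $z$ is not marked by the false lane. Thus $F_s$ guesses $\tau$. □

PROOF OF THEOREM 1. The bounds on $N$ and on the probability of the ground states were proved in Section 3. Part (i) follows from Theorem 3.

For (ii), assertions (a)–(d) hold except with probability at most

$$M^2|\Gamma|(N+5)2^{-W/2}\le M^2N^22^{-W/2}.$$

The proposals of any one replica form a family with source $x_0$, and $x_0$ has lost no vertex. A ground state completes the outer course, which has order $m$. By Lemma 9, a replica that proposes one must have occupied $m+1$ slots, and it has only $m$.

For (iii), use single flips and accept only those that lower the energy. The states remain sound and move down $\Gamma^*$. Each available move takes at most $N$ expected steps, and the energy reveals the level. A course of order $0$ is crossed with one slot.

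To cross a course of order $k$, descend through its entrance and then treat each trial as follows. Keep the state at the fork in one slot. Use the other $k$ slots to carry a copy through a lane, recursively; the first move selects the lane at random. At its exit, make $N^2$ proposals. If one of them has lower energy, the lane was true, and the sampler continues from this exit. Otherwise it tries again from the saved state. After the last trial it descends through the exit vertex.

Each attempt succeeds with probability at least $(1-e^{-N})/2$. The expected crossing times $E_k$ therefore satisfy $E_0\le2WN$ and

$$E_k\le\frac{2W}{1-e^{-N}}\,(E_{k-1}+N^2+1)+4WN.$$

Thus $E_m=O((2W)^mN^2)=O(N^3)$. Descending through one of the two final leaves takes at most $2WN$ further expected steps. □

**6. Discussion.** Remembering configurations, as the EE sampler does, gives a power that no processing of past energies can replace. On the landscapes above, neither ideal multicanonical weights nor an ideal temperature ladder make up for it. Nor do polynomially many replicas, since exchanging configurations does not duplicate them. Each additional slot per replica can also produce a further stretched-exponential gain.

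Theorem 1 is a worst-case separation. It does not say that the EE sampler is always the better method, and the landscapes were built for the purpose. The upper bound concerns the serial implementation, started at $x_0$, with a small jump probability. We have made no effort to reduce its exponent. The lower bound does not cover problem-specific moves that select particular spins.

The theorem also asserts accuracy only for the target chain. The first chain, for example, does not alter the locked cells of the root register during a typical run, although their letters are nearly uniform under its own target. We therefore make no claim for estimates of the density of states. What the higher-energy chains provide is a supply of states from every surviving branch. This explains why the advantage does not appear in analyses of asymptotic variance, which describe the sampler after all its chains have equilibrated.

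Some degeneracy of the energy is needed for a lower bound against the whole class of Section 2.1. If the neighbors of each configuration had distinct energies, a sampler of memory one could undo any single flip by waiting for the old energy to be proposed. Lattice protein models, such as the HP model studied in [11], have highly degenerate energies and many dead ends. It would be interesting to know whether stored configurations give a provable advantage there.
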